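\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vp}{\boldsymbol{p}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\Texact}{\mathcal{T}_{\mathrm{exact}}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Search}{\texttt{search}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}

\title{A Short Proof of the Quantum Clarkson Theorem}
\author{Claude}
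\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objois and Vladu showed that a linear program with $n$ constraints and $d$ variables can be solved exactly with $\Ot(\sqrt n\,d^3)$ quantum row-queries and $\Ot(d)$ classical solves on $24d^2$ constraints. We give a short, self-contained proof of this theorem, including its running time, in which the only quantum tool is ordinary Grover search.

The proof rests on one observation about Clarkson's algorithm: a heavy constraint gets sampled, and a sampled constraint does not gain weight. The weights therefore stay flat enough for plain rejection sampling. This removes the subset sampler and its QRAM, the estimation of the total weight, and the final feasibility checks.
\end{abstract}

\section{Introduction}

Linear programs (LPs) with many more constraints than variables are a natural target for quantum algorithms. A classical algorithm has to read essentially all $n$ constraints, whereas Grover search~\cite{Gro96} finds a violated one with about $\sqrt n$ queries. In the high-precision regime, Apers and Gribling~\cite{AG23} obtained running time $\sqrt n\cdot\mathrm{poly}(d,\log n,\log 1/\varepsilon)$ from an interior point method.

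For exact solutions, the starting point is Clarkson's algorithm~\cite{Cla95}. It samples $O(d^2)$ constraints according to a weight vector, solves the sampled LP, and doubles the weights of the violated constraints. It reaches the optimum in $O(d\log n)$ iterations. Objois and Vladu~\cite{OV25} made this algorithm quantum by leaving the weights implicit and drawing the sample with a routine of Apers and de Wolf~\cite{AdW22}. That routine takes normalized probabilities as input, so they also maintain an estimate of the total weight. More recently, the LAIF report~\cite[\S10.33.7]{Sen26} announced $O(d^2\sqrt n\log n+d\sqrt n\log^{3/2}n)$ queries for all LP-type problems of dimension $d$, with subproblems of size $O(d^2+\log n)$.\footnote{We rely on the summary in the report and have not examined the underlying proof.}

The difficulty lies in drawing $s$ samples at a cost of $\sqrt{ns}$ rather than $s\sqrt n$. Hamoudi~\cite{Ham22} does so for arbitrary weights, by first finding the $s$ largest and building a state preparation circuit that treats them separately. He also points out that Grover's rejection sampling~\cite{Gro00} is enough when no weight exceeds a $1/s$ fraction of the total. Quantum boosting algorithms exploit such smoothness, and enforce it through a modified update rule~\cite{IdW20,ACNW25}. This suggests a question:
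\begin{center}
\emph{Are Clarkson's weights already smooth enough for plain Grover search?}
\end{center}

\subsection{Our Contributions}

We show that they are. Consider a feasible linear program
\begin{equation}\label{eq:lp}
\max_{\vx\in\mathcal D}\ \langle\vc,\vx\rangle\qquad\text{subject to }\mA\vx\le\vb,
\end{equation}
where $\mA\in\rr^{n\times d}$ has at most $r$ nonzero entries per row and $\mathcal D$ is a known convex domain. Let $\Texact(d,m)$ be the time needed to solve such a program exactly when it has at most $m$ constraints. We prove the main theorem of~\cite{OV25} (Theorems~1 and~10 there) in the following form.\footnote{$\Ot(\cdot)$ hides factors polylogarithmic in $n$, $d$, $1/\delta$ and, where it appears, $1/\mu$. Numbered references to~\cite{OV25} are to the arXiv version.}

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$, there is a quantum algorithm that finds an exact solution of~\eqref{eq:lp} with probability at least $1-\delta$. It makes $\Ot(\sqrt n\,d^3)$ row-queries and runs in time
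\[
\Ot\left(\sqrt n\,d^3r+d\cdot\Texact(d,3d^2)\right).
\]
\end{theorem}

\begin{remark*}
The subproblems have $3d^2$ constraints in place of $24d^2$. The bounds hold on every run, and only the time of a randomized classical solver is counted in expectation. No QRAM is used outside the input oracle.
\end{remark*}

Table~\ref{tab:compare} compares our proof with that of~\cite{OV25}, and with the proof obtained by inserting Hamoudi's sampler into Clarkson's algorithm. The one step we believe to be new is Lemma~\ref{lem:dense}, which replaces the sampling machinery of both. The other steps are standard, and we include their proofs. We assume only Helly's theorem and the formula for the state after $j$ Grover iterations.

\begin{table}[ht]
\centering\small
\begin{tabular}{l p{5.3cm} p{5.3cm}}
\hline
\textbf{Proof} & \textbf{Drawing the sample} & \textbf{Scaling the weights}\\ \hline
\cite{OV25} & subset sampler of~\cite{AdW22}, with QRAM & total weight, estimated from medians of sample sizes via Chernoff bounds\\ \hline
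via \cite{Ham22} & state preparation circuit for the heavy entries, then amplitude amplification & quantum search for the $s$ largest weights\\ \hline
this paper & Grover search & one Grover search per iteration\\ \hline
\end{tabular}
\caption{What each proof needs in addition to Clarkson's classical analysis.}
\label{tab:compare}
\end{table}

\paragraph{Low-Precision.} The same argument gives the framework theorem of~\cite[Theorem~3]{OV25} and the quantum low-precision solver of~\cite[Theorem~12]{OV25}. We do not revisit the results on two-sided width or on mixed packing and covering.

\subsection{Overview of Approach}

We run Clarkson's algorithm and keep track of one extra number, the largest weight $H$. An iteration has four steps.
\begin{enumerate}
\item \emph{Sample:} Draw $s$ constraints independently, in proportion to their weights.
\item \emph{Solve:} Compute the optimum of the sampled LP.
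\item \emph{Reweight:} Double the weight of each violated constraint.
\item \emph{Rescale:} Double $H$ if some weight now exceeds it.
\end{enumerate}

\paragraph{The weights fill their bounding box.} Picture the weights as a histogram of area $W$ inside the box $[n]\times[H]$. The area never shrinks. The box grows only when a tallest column is violated, and for that the sample must have missed this column. Such a miss is very unlikely unless $W/H$ is at least about $s$. Hence the histogram always fills about an $s/n$ fraction of the box.

\paragraph{Sampling by Grover search.} A uniformly random cell of the histogram lies in column $i$ with probability $\vw_i/W$. Grover search over the box returns such a cell after about $\sqrt{n/s}$ steps, without knowing $W$. For $s=3d^2$, an iteration thus takes $\Ot(\sqrt n\,d)$ steps. Each step recomputes one weight with $\Ot(d)$ queries, and there are $\Ot(d)$ iterations. The product is $\Ot(\sqrt n\,d^3)$.

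\subsection{Organization}

Section~\ref{sec:prelim} fixes the conventions and the query model. Section~\ref{sec:framework} analyzes the classical iteration and proves the key lemma. Section~\ref{sec:applications} extracts exact and approximate solutions from the iterates, and Section~\ref{sec:quantum} gives the quantum implementation. The appendices contain the proofs of the standard lemmas and the accounting of errors and costs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

A point $\vx$ \emph{violates} constraint $i$ if $\langle\mA_{i:},\vx\rangle>\vb_i$, where $\mA_{i:}$ is row $i$ of $\mA$. The vector $\vv(\vx)\in\{0,1\}^n$ indicates the constraints that $\vx$ violates. For a weight vector $\vw$ we write $W=\sum_i\vw_i$ and $\vp=\vw/W$.

\subsection{Linear Programs and Bases}

Every subproblem needs a well-defined optimum, both here and in the sampling lemma of~\cite{OV25}. We adopt the usual conventions. First, $\mathcal D$ is compact.\footnote{If no bounded domain is given, take a sufficiently large, possibly symbolic, box. Its $2d$ extra rows keep the subproblems within $24d^2$ constraints.} Second, ties are broken lexicographically: $\vx\prec\vy$ means that the tuple $(\langle\vc,\vx\rangle,\vx)$ lexicographically precedes $(\langle\vc,\vy\rangle,\vy)$.

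For $S\subseteq[n]$, the exact solver returns $\vx(S)$, the $\prec$-largest point of $\mathcal D$ that satisfies the constraints in $S$. Thus $S\subseteq S'$ implies $\vx(S)\succeq\vx(S')$. Our target is $\vx^*=\vx([n])$. The next two lemmas are classical~\cite{Cla95,GW01} and are proved in Appendix~\ref{app:prelim}.

\begin{lemma}[Bases]\label{lem:basis}
Every $S\subseteq[n]$ has a \emph{basis}, that is, a subset $B$ with $|B|\le d$ and $\vx(B)=\vx(S)$.
\end{lemma}

\begin{lemma}[Sampling lemma]\label{lem:sampling}
If $S$ is the set of outcomes of $s$ independent draws from a distribution $\vp$ on $[n]$, then $\mathbb E\,\langle\vp,\vv(\vx(S))\rangle\le d/(s+1)$.
\end{lemma}

\subsection{Quantum Complexity Model}

We use the model of~\cite{OV25}. For a classically known $\vx$, one application of the map
\[
|i\rangle|z\rangle\mapsto|i\rangle|z\oplus\vv_i(\vx)\rangle
\]
counts as one row-query and takes time $\Ot(r)$. Reading a sampled row classically has the same cost. In particular, testing one row against $t$ points is charged as $t$ queries.

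\section{The Iterative Reweighting Framework}\label{sec:framework}

Following~\cite{OV25}, we first look for a sequence of points that rarely violates any one constraint. Fix $\mu\in(0,1]$ and $\delta\in(0,1/3)$.

\begin{definition}
A sequence $\vx(S_1),\dots,\vx(S_T)$ is \emph{$\mu$-good} if each constraint is violated by fewer than $\mu T$ of its terms.
\end{definition}

Algorithm~\ref{alg:clarkson} is Clarkson's algorithm with reweighting in every iteration, as in~\cite{BG11,OV25}. The variable $H$ does not affect its output. All weights are powers of two, so $H=\max_i\vw_i$ at the start of each iteration.

\begin{algorithm}[ht]
\caption{Clarkson's iteration}\label{alg:clarkson}
\begin{algorithmic}[1]
\State $s\gets\lceil 3d/\mu\rceil$, \ $T\gets\lceil 3\ln(n/\delta)/\mu\rceil$, \ $\vw\gets\ones$, \ $H\gets1$
\For{$t=1$ to $T$}
\State $S_t\gets$ the outcomes of $s$ independent draws from $\vp=\vw/W$ \Comment{Sample}
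\State $\vx_t\gets\vx(S_t)$ \Comment{Solve}
\State double $\vw_i$ for every $i$ violated by $\vx_t$ \Comment{Reweight}
\State \textbf{if} some $\vw_i>H$ \textbf{then} $H\gets2H$ \Comment{Rescale}
\EndFor
\State \textbf{return} $\vx_1,\dots,\vx_T$
\end{algorithmic}
\end{algorithm}

\subsection{Each Constraint Is Rarely Violated}

\begin{lemma}\label{lem:good}
The output of Algorithm~\ref{alg:clarkson} is $\mu$-good with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Iteration $t$ multiplies $W$ by $1+\langle\vp,\vv(\vx_t)\rangle$. Given the past, this factor has mean at most $1+\mu/3$ by Lemma~\ref{lem:sampling}. So at the end $\mathbb E\,W\le ne^{\mu T/3}$. A constraint violated at least $\mu T$ times forces $W\ge2^{\mu T}>e^{2\mu T/3}$. By Markov's inequality, this has probability at most $ne^{-\mu T/3}\le\delta$.
\end{proof}

\begin{remark*}
Suppose instead that $\vx_t$ comes from an oracle that guarantees $\langle\vp,\vv(\vx_t)\rangle\le\mu/3$, with violations measured up to any fixed tolerance. Then $W\le ne^{\mu T/3}<2^{\mu T}$ holds surely once $T>3\ln(n)/\mu$, so every constraint is violated fewer than $\mu T$ times. An iteration costs one oracle call and one pass over $\mA$. This is~\cite[Theorem~3]{OV25}.
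\end{remark*}

\subsection{The Weights Fill Their Bounding Box}

\begin{lemma}\label{lem:dense}
Let $s\le n$ and $L=\ln(nT/\delta)$. With probability at least $1-\delta$, every iteration of Algorithm~\ref{alg:clarkson} starts with $W/H\ge s/(2L)$.
\end{lemma}

\begin{proof}
Call an iteration \emph{unlucky} if it starts with $W/H\le s/L$ and its sample misses some constraint of weight $H$. Given the past, this has probability at most $ne^{-L}=\delta/T$, because a fixed constraint of weight $H$ is missed with probability $(1-H/W)^s\le e^{-sH/W}$.

Assume that no iteration is unlucky. Initially $W/H=n\ge s/(2L)$, and $W$ never decreases. An iteration that starts with $W/H>s/L$ at most halves the ratio. An iteration that starts with $W/H\le s/L$ samples every constraint of weight $H$. Its solution satisfies all of them, so $H$ is unchanged and the ratio does not decrease.
\end{proof}

\section{Applications}\label{sec:applications}

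A good sequence yields a solution with no further access to the constraints.

\begin{claim}[Exact solutions]\label{cl:exact}
The $\prec$-smallest term of a $(1/d)$-good sequence is $\vx^*$.
\end{claim}

\begin{proof}
Let $B$ be a basis of $[n]$. Since $|B|\le d$, fewer than $T$ terms violate a constraint of $B$. So some term satisfies all of $B$, and is therefore $\preceq\vx(B)=\vx^*$. Every term solves a relaxation of~\eqref{eq:lp}, and is therefore $\succeq\vx^*$.
\end{proof}

For the low-precision regime, let $\Vmax=\max_{\vx\in\mathcal D}\max_i(\mA\vx-\vb)_i$ and $0<\varepsilon\le\Vmax$.

\begin{claim}[Approximate solutions]\label{cl:approx}
The average $\bar\vx$ of an $(\varepsilon/\Vmax)$-good sequence lies in $\mathcal D$ and satisfies $\langle\vc,\bar\vx\rangle\ge\langle\vc,\vx^*\rangle$ and $\mA\bar\vx\le\vb+\varepsilon\ones$.
\end{claim}

\begin{proof}
Every term lies in $\mathcal D$ and has value at least $\langle\vc,\vx^*\rangle$. Each constraint is violated by less than an $\varepsilon/\Vmax$ fraction of the terms, each time by at most $\Vmax$.
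\end{proof}

\section{Speedups via Grover Search}\label{sec:quantum}

We use Grover search with a random number of iterations, as analyzed by Boyer, Brassard, H{\o}yer and Tapp. The proofs for this section are in Appendix~\ref{app:quantum}.

\begin{lemma}[\cite{Gro96,BBHT98}]\label{lem:grover}
Let $M\subseteq\{0,1\}^q$ have a reversible membership test, and let $\alpha,\eta\in(0,1)$. There is a quantum procedure $\Search(M,\alpha)$ that uses $O(\alpha^{-1/2}\log(2/\eta))$ tests and $O(q+1)$ further gates per test. It returns $\bot$ or an element of $M$, all elements being equally likely. If $|M|\ge\alpha2^q$, it returns $\bot$ with probability at most $\eta$.
\end{lemma}

\subsection{Sampling the Constraints}

If $n\le s$, we read every row, solve the LP directly and output $T$ copies of $\vx^*$. Otherwise we add constraints $0\le0$ until $n$ is a power of two, and run Algorithm~\ref{alg:clarkson} without storing $\vw$. The \emph{Reweight} step only records $\vx_t$, and a weight is computed on demand as
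\begin{equation}\label{eq:weight}
\vw_i=2^{\sum_\tau\vv_i(\vx_\tau)},
\end{equation}
where the sum runs over the solutions recorded so far. The two steps that involve all constraints become searches, with $\eta=\delta/(T(s+1))$.
\begin{itemize}
\item \emph{Sample:} Call $\Search\big(M,\frac{s}{2Ln}\big)$ $s$ times on the histogram
\[
M=\{(i,u)\in[n]\times[H]:u\le\vw_i\}.
\]
Let $S_t$ consist of the first coordinates of the results, discarding any $\bot$.
\item \emph{Rescale:} Call $\Search(M',1/n)$ on $M'=\{i\in[n]:\vw_i>H\}$, and double $H$ unless the result is $\bot$.
\end{itemize}

\begin{theorem}\label{thm:quantum}
This algorithm outputs a $\mu$-good sequence with probability at least $1-3\delta$. It makes $\Ot(T^2\sqrt{ns})$ row-queries and runs in time $\Ot\big(T^2\sqrt{ns}\,r+T\cdot\Texact(d,s)\big)$.
\end{theorem}

\subsection{Exact and Low-Precision Solvers}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
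Apply Theorem~\ref{thm:quantum} with $\mu=1/d$ and with $\delta/3$ in place of $\delta$. Then $s=3d^2$ and $T=\Ot(d)$, so $T^2\sqrt{ns}=\Ot(\sqrt n\,d^3)$. Return the $\prec$-smallest term, which takes time $O(Td)$ and is correct by Claim~\ref{cl:exact}.
\end{proof}

Using Claim~\ref{cl:approx} instead gives~\cite[Theorem~12]{OV25}.

\begin{corollary}
Let $\mu=\varepsilon/\Vmax$. With probability at least $1-\delta$, a point $\bar\vx$ as in Claim~\ref{cl:approx} can be found with $\Ot(\sqrt{nd}\,\mu^{-5/2})$ row-queries, in time $\Ot\big(\sqrt{nd}\,\mu^{-5/2}r+\mu^{-1}\Texact(d,\lceil3d/\mu\rceil)\big)$.
\end{corollary}

\begin{remark*}
If a query may load a whole row into a quantum register, evaluating~\eqref{eq:weight} takes $O(1)$ queries. The algorithm of Theorem~\ref{thm:main} then makes $\Ot(\sqrt n\,d^2)$ queries, which matches the bound announced in~\cite{Sen26} up to logarithmic factors.
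\end{remark*}

\appendix

\section{Proofs of Section~\ref{sec:prelim}}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:basis}}

The convex set $K=\{\vy\in\mathcal D:\vy\succ\vx(S)\}$ and the halfspaces of the constraints in $S$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of these sets has no common point. It must include $K$, since the halfspaces all contain $\vx(S)$. Its other members form a set $B$ of at most $d$ constraints. The point $\vx(S)$ satisfies $B$ and no point of $K$ does, so $\vx(B)=\vx(S)$. \qed

\subsection{Proof of Lemma~\ref{lem:sampling}}

Make $s+1$ independent draws, and call a draw \emph{essential} if the optimum of the other $s$ draws violates it. The expectation in the lemma is the probability that the last draw is essential. Choose at most $d$ draws that form a basis of the whole sample. Removing any other draw keeps this basis, hence keeps the optimum, and that optimum satisfies the removed draw. So at most $d$ draws are essential. By symmetry, the last one is essential with probability at most $d/(s+1)$. \qed

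\section{Proofs of Section~\ref{sec:quantum}}\label{app:quantum}

\subsection{Proof of Lemma~\ref{lem:grover}}

Append one bit that marked strings must have equal to $0$. The marked fraction is then $\sin^2\theta=|M|/2^{q+1}$ with $0\le\theta\le\pi/4$. After $j$ Grover iterations on the uniform superposition, the marked strings have equal amplitudes and total probability $\sin^2((2j+1)\theta)$~\cite{BBHT98}.

Let $k=\lceil\alpha^{-1/2}\rceil$. A trial picks $j\in\{0,\dots,k-1\}$ uniformly, performs $j$ iterations, measures, and tests the result. If $|M|\ge\alpha2^q$, then $\sin2\theta\ge\sqrt2\sin\theta\ge\sqrt\alpha$, so the trial succeeds with probability
\[
\frac1k\sum_{j=0}^{k-1}\sin^2((2j+1)\theta)=\frac12-\frac{\sin4k\theta}{4k\sin2\theta}\ge\frac14.
\]
Return the first success among $\lceil4\ln(1/\eta)\rceil$ trials, or $\bot$ if there is none. \qed

\subsection{Proof of Theorem~\ref{thm:quantum}}

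If $n\le s$, the algorithm makes $n\le\sqrt{ns}$ queries and one call to the solver, and is always correct. Assume $n>s$.

\paragraph{Correctness.} Say that a search \emph{fails} if it returns $\bot$ on a nonempty set. By Lemma~\ref{lem:grover}, a search on a nonempty set is distributed like a uniform element that is independently replaced by $\bot$ with some probability. When $H=\max_i\vw_i$, the set $M$ has exactly $\vw_i$ cells in column $i$, so the column of a uniform cell has distribution $\vp$. We can therefore couple the quantum algorithm with Algorithm~\ref{alg:clarkson} so that the two runs agree until the first failure.

With probability at least $1-2\delta$, the classical run satisfies the conclusions of Lemmas~\ref{lem:good} and~\ref{lem:dense}. In that case $M$ always has density $W/(nH)\ge s/(2Ln)$, and $M'$ is empty or has density at least $1/n$. So a first failure would have to occur in a search whose set has the promised density. For each of the $T(s+1)$ searches, the probability that it meets its promise and still fails is at most $\eta$. The total error probability is at most $2\delta+T(s+1)\eta=3\delta$.

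\paragraph{Number of row-queries.} Every search has a fixed budget, whether or not its promise holds. An iteration makes $s\cdot\Ot(\sqrt{n/s})+\Ot(\sqrt n)=\Ot(\sqrt{ns})$ membership tests. A test computes the exponent in~\eqref{eq:weight}, compares $\vw_i$ with $u$ or $H$, and uncomputes. This takes $O(T)$ row-queries. Reading the sampled rows adds at most $s\le\sqrt{ns}$ queries per iteration. The total over $T$ iterations is $\Ot(T^2\sqrt{ns})$.

\paragraph{Running time.} Since $H$ and all weights are at most $2^T$, the search registers have $O(T+\log n)$ qubits. A test and its accompanying gates thus take time $\Ot(Tr)$. Each iteration also calls the exact solver once, on at most $s$ constraints. Summing over the $T$ iterations gives the stated bound. \qed

\end{document}
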